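\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle #2|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}[1]{\mathbf{1}[#1]}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\wh}{\widehat}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\Tr}{Tr}
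\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\Inf}{\mathbf{Inf}}
\DeclareMathOperator{\Var}{\mathbf{Var}}
\DeclareMathOperator*{\Ex}{\mathbf{E}}
\newcommand{\RLE}{\textsc{Raw-Load-Estimator}}
\newcommand{\Count}{\textsc{Count}}
\newcommand{\TJT}{\textsc{Tolerant-Junta-Tester}}

\title{Testing Quantum Juntas Optimally and Tolerantly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A \emph{quantum $k$-junta} is an $n$-qubit unitary that leaves all but $k$ qubits untouched. Chen, Nadimpalli, and Yuen tested this property with $\widetilde{O}(\sqrt{k}/\eps)$ queries, and Bao, Gao, and Yao recently proved that the complexity is $\Theta(\sqrt{k}/\eps)$. Both results promise acceptance only for exact juntas. We give a single $O(\sqrt{k}/\eps)$-query tester that rejects every unitary that is $\eps$-far from all quantum $k$-juntas, and accepts
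\begin{enumerate}
\item Every unitary within distance $c\eps/k^{1/4}$ of a quantum $k$-junta; and
\item Every unitary within distance $c\eps\sqrt{d/k}$ of a quantum $(k-d)$-junta, for any $d\le k$,
\end{enumerate}
where $c>0$ is an absolute constant. In particular, a factor of two in the junta size buys tolerance $\Omega(\eps)$ at the cost of ordinary testing.

We also show that the second guarantee is optimal up to the value of $c$ for $k^{0.96}\le d\le k/300$: raising $c$ to $16$ forces $\Omega(k^{0.51}/\eps)$ queries. The tester replaces the influence of a qubit by a noise-resistant quantity, its \emph{load}, which we estimate with a quantum walk on a tree.
\end{abstract}

\newpage

\section{Introduction}
\label{sec:intro}

A full description of an unknown $n$-qubit unitary takes exponentially many queries to learn, but some of its structural features can be checked much faster. One such feature is that the unitary acts on only a few qubits. Write $\calJ_k$ for the class of \emph{quantum $k$-juntas}, the unitaries that are the identity outside some set of $k$ qubits. Chen, Nadimpalli, and Yuen~\cite{CNY23} showed that $O(\sqrt{k}\log^{3/2}k/\eps)$ queries to $U$ and $U^\dagger$ distinguish $U\in\calJ_k$ from $\dist(U,\calJ_k)\geq\eps$.\footnote{Here $\dist$ is the normalized Frobenius distance up to a global phase; see Definition~\ref{def:distance}.} Bao, Gao, and Yao~\cite{BGY26} then removed the logarithms and proved a matching lower bound of $\Omega(\sqrt{k}/\eps)$.

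The number of queries is therefore settled, and we ask how much more those queries can deliver. A physical device is never an exact junta, since it always couples slightly to the qubits it is meant to ignore. We would like a tester to accept such a device, that is, to be \emph{tolerant} in the sense of Parnas, Ron, and Rubinfeld~\cite{PRR06}. Tolerant testing was proposed as a direction for future work in~\cite{CNY23}.

\begin{problem}[Tolerantly testing quantum $k$-juntas]
\label{prob:main}
Let $0\le d\le k$ and $0\le\eps'<\eps$. Given oracle access to an $n$-qubit unitary $U$ and to $U^\dagger$, accept if $\dist(U,\calJ_{k-d})\le\eps'$ and reject if $\dist(U,\calJ_k)\ge\eps$, each with probability at least $9/10$. We call $\eps'$ the \emph{tolerance} and $d$ the \emph{slack}.
\end{problem}

The results of~\cite{CNY23,BGY26} concern $\eps'=d=0$. If a $Q$-query tester only prepares and reflects about the Choi--Jamio\l kowski state of $U$, a hybrid argument gives it tolerance of order $1/Q$, which here is $\eps/\sqrt{k}$. The testers we know of that were designed for tolerance all make at least $k$ queries. Our first main result keeps the optimal query complexity and is polynomially more tolerant than the hybrid argument allows.

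\begin{theorem}[Informal version of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}]
\label{thm:intro-ub}
There is an absolute constant $c>0$ such that Problem~\ref{prob:main} can be solved with $O(\sqrt{k}/\eps)$ queries whenever
\[
\eps'\le c\,\eps\cdot\max\Big\{k^{-1/4},\ \sqrt{d/k}\Big\}.
\]
The tester does not need to know $d$.
\end{theorem}

Setting $\eps'=d=0$ recovers the upper bounds of~\cite{CNY23,BGY26}; our proof uses neither as a black box. Applying the theorem to $2k$ with slack $k$ distinguishes unitaries that are $\Omega(\eps)$-close to $\calJ_k$ from those that are $\eps$-far from $\calJ_{2k}$, still with $O(\sqrt{k}/\eps)$ queries. The theorem has a counterpart for Boolean functions. It also implies that, for constant $\eps$ and no slack, every tolerance $\eps'=o(1)$ can be had with $o(k)$ queries (Theorem~\ref{thm:tradeoff}).

Our second main result shows that, when the slack is large, $\eps\sqrt{d/k}$ is the point at which tolerance starts to cost extra queries.

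\begin{theorem}[Informal version of Theorem~\ref{thm:lb}]
For $k^{0.96}\le d\le k/300$ and $\eps'=16\eps\sqrt{d/k}$, Problem~\ref{prob:main} requires $\Omega(k^{0.51}/\eps)$ queries.
\end{theorem}

Since $\calJ_{k-d}\subseteq\calJ_k$, the best tolerance attainable with $O(\sqrt k/\eps)$ queries and no slack lies between $\Omega(\eps/k^{1/4})$ and $O(\eps/k^{1/50})$. We do not determine the exponent in this case.

\paragraph{Organization.} Section~\ref{subsec:related} discusses earlier work, and Section~\ref{subsec:techniques} outlines the proofs. Section~\ref{sec:prelims} collects background. The tester is in Section~\ref{sec:ub}, the lower bound is in Section~\ref{sec:lb}, and the trade-off for larger tolerance is in Section~\ref{sec:tradeoff}.

\subsection{Related Work}
\label{subsec:related}

Table~\ref{table:prior} compares our upper bounds with earlier ones.

{\renewcommand{\arraystretch}{1.35}
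\begin{table}[t]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
 & Queries & Guaranteed to accept \\ \midrule
\cite{CNY23} & $O(\sqrt{k}\log^{3/2}k/\eps)$ & $\calJ_k$ \\
\cite{BGY26} & $O(\sqrt{k}/\eps)$, optimal & $\calJ_k$ \\
\cite{BLYYZ26} & $O(k\log k)$ for constant $\eps$ & $\Omega(\eps)$-close to $\calJ_k$ \\ \midrule
Corollary~\ref{cor:main} & $O(\sqrt{k}/\eps)$ & $\Omega(\eps/k^{1/4})$-close to $\calJ_k$ \\
Corollary~\ref{cor:main} & $O(\sqrt{k}/\eps)$ & $\Omega(\eps\sqrt{d/k})$-close to $\calJ_{k-d}$ \\
Theorem~\ref{thm:tradeoff} & $O(\sqrt{k}/\eps+k\rho^2\log(1/\rho)/\eps^2)$ & $\rho\eps$-close to $\calJ_k$ \\ \bottomrule
\end{tabular}
\caption{Testers that reject every unitary that is $\eps$-far from $\calJ_k$.}
\label{table:prior}
\end{table}}

\paragraph{Quantum Testing of Boolean Juntas.} At\i c\i\ and Servedio~\cite{AS07} tested Boolean $k$-juntas with $O(k/\eps)$ Fourier samples. Ambainis, Belovs, Regev, and de Wolf~\cite{ABRW16} reduced the cost to $O(\sqrt{k/\eps}\log k)$ queries through an algorithm for gapped group testing. Bun, Kothari, and Thaler~\cite{BKT20} proved a lower bound of $\widetilde\Omega(\sqrt{k})$. The logarithmic gaps were closed in~\cite{BGY26}; see also~\cite{KMSS26} for the lower bound at constant $\eps$.

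\paragraph{Quantum Testing of Quantum Juntas.} Montanaro and Osborne~\cite{MO10} introduced the influence of a qubit, and Wang~\cite{Wan11} gave a tester based on Pauli sampling. The works closest to ours are~\cite{CNY23} and~\cite{BGY26}. From the latter we take two ideas: to treat junta testing as a question about a reversibly samplable random set, and to avoid a logarithmic loss by first locating one good influence scale. Our way of locating the scale is different. The learning problem of~\cite{CNY23} is not considered here; see Grewal and Liang~\cite{GL25} for an $O(4^k/\eps)$-query learner.

\paragraph{Tolerant Testing of Juntas.} Blais, Canonne, Eden, Levi, and Ron~\cite{BCELR19} showed that slack helps classically. They used submodular minimization to distinguish functions $\Omega(\eps)$-close to $k$-juntas from functions $\eps$-far from $O(k)$-juntas with $\mathrm{poly}(k/\eps)$ queries. For unitaries, Chen, Li, and Luo~\cite{CLL24} obtained tolerance $\sqrt{\alpha}\,\eps/8$ with $O\big(k\log k/(\eps^2\alpha(1-\alpha)^k)\big)$ queries. Bao, Liu, Yao, Ye, and Zhang~\cite{BLYYZ26} needed only $O(k\log k)$ non-adaptive queries for constants $\eps>2\sqrt2\,\eps'$. Tal and Yuan~\cite{TY26} used the Boolean version of that tester to prove a superpolynomial quantum advantage.

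\subsection{Our Techniques}
\label{subsec:techniques}

\subsubsection{The Tolerant Tester}

Influences are easy to inflate. A single Pauli term of weight $\nu$ with large support gives influence $\nu$ to many qubits at once, and a tester that counts the qubits of influence at least $\nu$ will count all of them. We therefore discount each Pauli term according to how many otherwise unimportant qubits it touches. Importance is itself measured with the discounted weights, so the definition is a fixed-point equation. We call the resulting quantities \emph{loads}.

The equation is a form of the monomer--dimer recursion of Heilmann and Lieb~\cite{HL72} and Godsil~\cite{God81}, which has been used to study matchings locally~\cite{BLS13,LZ14}. Such recursions compute a diagonal entry of the resolvent of a tree. As in the algorithms for NAND trees~\cite{FGG08,ACRSZ10}, a quantum walk can estimate that entry. The cost depends on the norm of the tree and not on the depth of the recursion. As a result, testing a load at scale $\theta$ takes $O(1/\sqrt\theta)$ queries, the same as testing whether an influence exceeds $\theta$.

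To count the qubits of large load, we extend the group testing algorithm of~\cite{ABRW16}. The extension ignores a small amount of load on the remaining qubits and detects a large amount. With precision $\Delta$ at scale $\theta$ it costs $O(\sqrt{k/(\theta\Delta)})$ queries. The tester starts with $\theta=1$ and $\Delta\approx k$, and each count tells it which of the two to halve. The costs thus form a geometric series, ending at $\theta\Delta\approx\eps^2$.

Noise of Pauli weight $\nu$ turns out to be harmless if either $\nu\ll\theta$ or $\nu\ll\eps^2\Delta/k$. The product of these two thresholds is always $\Omega(\eps^4/k)$, so one of them is $\Omega(\eps^2/\sqrt{k})$. Pauli weight scales as squared distance, which explains the tolerance $\eps/k^{1/4}$.

\subsubsection{The Lower Bound}

We secretly split $\Theta(k)$ qubits into $q=\Theta(k/d)$ color classes, and build a unitary whose Pauli terms each meet a single class. One class can then be dropped at a small price. We compare it with a unitary whose terms ignore the colors. Similar pairs of instances appear in lower bounds for expansion testing~\cite{GR02,ACL11}. The two unitaries look alike until the algorithm finds a cycle among the supports of their terms. We make this precise with Zhandry's recording technique~\cite{Zha19}, in the form for product distributions used by Hamoudi and Magniez~\cite{HM21}, by attaching to each record the posterior state of the coloring.

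\subsection{Future Work}

The main question left open is the optimal tolerance of an $O(\sqrt{k}/\eps)$-query tester when the slack is small or zero. Also, our bounds count queries only. The group testing step comes from an adversary solution, and we make no claim about its gate complexity. We have not tried to optimize constants.

\section{Preliminaries}
\label{sec:prelims}

For $T\subseteq[n]$ let $\ol T=[n]\setminus T$, and for a vector $y\in\mathbb{R}^n$ let $y(T)=\sum_{i\in T}y_i$. A query applies $U$ or $U^\dagger$, and all other operations are free. Our algorithms do not use controlled queries.

\subsection{Unitary Operators}

Let $\calJ_T$ be the set of $n$-qubit unitaries of the form $V_T\otimes I_{\ol T}$, and let $\calJ_k=\bigcup_{|T|\le k}\calJ_T$. We use the same distance as~\cite{CNY23,BGY26}.

\begin{definition}[Distance]
\label{def:distance}
For $n$-qubit unitaries $U$ and $V$, let
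\[
\dist(U,V)=\min_{\phi\in\mathbb{R}}\frac{\|e^{\mathrm{i}\phi}U-V\|_F}{\sqrt{2^{n+1}}}=\sqrt{1-2^{-n}|\Tr(V^\dagger U)|}.
\]
The distance to a class is the minimum distance to one of its members.
\end{definition}

\subsection{The Pauli Decomposition and Influence}

Expand $U=\sum_{x\in\Z_4^n}\wh U(x)\sigma_x$ in the Pauli basis, where $\sigma_0=I$, and let $\supp(x)=\{i:x_i\ne0\}$. The numbers $|\wh U(x)|^2$ sum to one. The \emph{influence} of $R\subseteq[n]$ is
\[
\Inf_R[U]=\sum_{x:\,\supp(x)\cap R\ne\emptyset}|\wh U(x)|^2 .
\]
It is monotone and subadditive in $R$. The next lemma is known up to constants~\cite{Wan11,BLYYZ26}.

\begin{lemma}
\label{lem:dist-inf}
For every $T\subseteq[n]$,
\[
\dist(U,\calJ_T)^2\le\Inf_{\ol T}[U]\le2\dist(U,\calJ_T)^2.
\]
If $U=\mathrm{diag}((-1)^{f})$ for a Boolean function $f$ at normalized Hamming distance $h$ from the functions depending only on $T$, then $2h\le\Inf_{\ol T}[U]\le4h$.
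\end{lemma}

\begin{proof}
The matrix $M=2^{-|\ol T|}\Tr_{\ol T}U$ is a contraction, and $M\otimes I$ is the part of the Pauli expansion supported in $T$. Let $s\in[0,1]$ be a uniformly random singular value of $M$. Then $\Inf_{\ol T}[U]=\Ex[1-s^2]$. Maximizing $|\Tr(V^\dagger M)|$ over unitaries $V$ gives $\dist(U,\calJ_T)^2=\Ex[1-s]$. Now use $1-s\le1-s^2\le2(1-s)$. In the Boolean case $M$ is diagonal and lists the conditional means of $(-1)^f$, so $2h=\Ex[1-s]$.
\end{proof}

\subsection{The Choi--Jamio\l kowski State}

Applying $U$ to half of $n$ EPR pairs and changing to the Bell basis prepares
\[
\ket\psi=\sum_{x\in\Z_4^n}\wh U(x)\ket x
\]
with one query. The reflection $2\ketbra\psi\psi-I$ takes two queries: undo the preparation, reflect about the initial state, and redo the preparation. A controlled reflection also takes two queries, because only the middle step needs the control.

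\subsection{An Approximate Adversary Bound}

For a function $E:\calX\times\calY\to\mathbb{C}$, we write $\gamma_2(E)\le\kappa$ if $E(x,y)=\ip{a_x}{b_y}$ for vectors in a finite-dimensional Hilbert space with $\sup_x\|a_x\|\cdot\sup_y\|b_y\|\le\kappa$. After rescaling, all these vectors have norm at most $\sqrt\kappa$. Direct sums and tensor products show that such bounds add under sums of functions and multiply under pointwise products.

The next lemma is a variant of the dual adversary bound~\cite{LMRSS11} with an error term. Its proof is the catalyst argument of Belovs and Yolcu~\cite{BY23}.

\begin{lemma}
\label{lem:adversary}
Let $(O_z)_{z\in\calX\cup\calY}$ be Hermitian unitaries on a finite-dimensional space. Suppose that vectors $u_x,v_y$, which may include a finite-dimensional ancilla, satisfy
\[
\ip{u_x}{((O_x-O_y)\otimes I)v_y}=1-E(x,y)\qquad\text{for all }x\in\calX,\ y\in\calY,
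\]
where $\sup_x\|u_x\|\cdot\sup_y\|v_y\|\le L$ and $\gamma_2(E)\le10^{-3}$. Then $O(1+L)$ controlled applications of $O_z$ suffice to decide whether $z\in\calX$ or $z\in\calY$ with probability $9/10$.
\end{lemma}

\begin{proof}
We omit the identity factors. Rescale so that $\|u_x\|^2,\|v_y\|^2\le L$, and write $E(x,y)=\ip{a_x}{b_y}$ with vectors of norm at most $1/30$. Take orthonormal vectors $\ket{\mathrm{start}},\ket\calX,\ket\calY$ and put
\begin{align*}
\xi_x&=\ket{\mathrm{start}}\oplus a_x, & \zeta_x&=\ket\calX\oplus a_x, & w_x&=(u_x\oplus O_xu_x)/\sqrt2,\\
\xi_y&=\ket{\mathrm{start}}\oplus(-b_y/2), & \zeta_y&=\ket\calY\oplus(b_y/2), & w_y&=((-O_yv_y)\oplus v_y)/\sqrt2 .
\end{align*}
For all $z,z'$ we have
\[
\ip{\xi_z}{\xi_{z'}}-\ip{\zeta_z}{\zeta_{z'}}=\ip{w_z}{w_{z'}}-\ip{O_zw_z}{O_{z'}w_{z'}} .
\]
Indeed, both sides vanish if $z,z'$ lie in the same class, and both equal $1-E(z,z')$ if $z\in\calX$ and $z'\in\calY$. Hence a single unitary $Z$ maps $\xi_z\oplus O_zw_z$ to $\zeta_z\oplus w_z$ for every $z$.

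Let $J=\lceil100(1+L)\rceil$ and consider the vector $J^{-1/2}(\xi_z\oplus\dots\oplus\xi_z\oplus w_z)$, with $J$ copies of $\xi_z$. For $j=1,\dots,J$, apply $O_z$ to the last summand, and then apply $Z$ to the $j$th and last summands. This produces $J^{-1/2}(\zeta_z\oplus\dots\oplus\zeta_z\oplus w_z)$. The algorithm applies the same operations to the uniform superposition of the $J$ copies of $\ket{\mathrm{start}}$. Its final state is within $2\sqrt{1/900+L/J}<1/4$ of the uniform superposition of the $J$ copies of the correct answer.
\end{proof}

\section{Tolerantly Testing Quantum $k$-Juntas with $O(\sqrt{k})$ Queries}
\label{sec:ub}

Fix $k\ge1$ and $\delta\in(0,1]$; in the end we take $\delta=\eps^2$. Idle qubits occur in no Pauli term, so by adding some we may assume $n\ge2k$.

Let $S(x)$ consist of the first $k+1$ elements of $\supp(x)$, or of all of them if there are fewer. Let $\mu$ be the distribution of $S(x)$ when $x$ is drawn with probability $|\wh U(x)|^2$, and set
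\[
\out(T)=\sum_{S\not\subseteq T}\mu(S).
\]
If $|T|\le k$, then $S(x)\subseteq T$ exactly when $\supp(x)\subseteq T$, so $\out(T)=\Inf_{\ol T}[U]$.

We define loads in Section~\ref{subsec:loads}, estimate them in Section~\ref{subsec:estimator}, and count heavily loaded qubits in Section~\ref{subsec:count}. Section~\ref{subsec:tester} assembles the tester.

\subsection{The Load of a Set of Qubits}
\label{subsec:loads}

Throughout, let
\[
\lambda=\frac{\delta}{16(k+1)}.
\]
For a scale $\theta\in(0,1]$, define $\Phi_\theta:[0,1]^n\to[0,1]^n$ by
\[
\Phi_\theta(y)_i=\Bigg(1+\sum_{S\ni i}\frac{\mu(S)}{\theta+\lambda\,y(S)}\Bigg)^{-1}.
\]
This map is continuous, and it is nondecreasing in $\theta$ and in each coordinate of $y$. Starting from $y^{(0)}=(1,\dots,1)$, the iterates $y^{(h+1)}=\Phi_\theta(y^{(h)})$ therefore decrease to a fixed point $y_\theta$.

\begin{definition}[Load]
The \emph{weight} of a set $S$ and the \emph{load} of a set $R$ at scale $\theta$ are
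\[
w_\theta(S)=\frac{\mu(S)}{\theta+\lambda\,y_\theta(S)}
\qquad\text{and}\qquad
\ell_\theta(R)=\sum_{S:\,S\cap R\ne\emptyset}w_\theta(S).
\]
We abbreviate $\ell_\theta(\{i\})$ to $\ell_\theta(i)$, so that $y_{\theta,i}=1/(1+\ell_\theta(i))$.
\end{definition}

With $\lambda=0$, the load would be the probability of meeting $R$ divided by $\theta$, which is essentially a rescaled influence. The term $\lambda y_\theta(S)$ discounts the sets that contain many lightly loaded qubits.

\begin{lemma}
\label{lem:loads}
For all $\theta\in(0,1]$ and $S,T\subseteq[n]$:
\begin{enumerate}
\item Change of scale: $w_\theta(S)\le w_{\theta/2}(S)\le2w_\theta(S)$.
\item Little influence gives little load:
\[
\ell_\theta(\ol T)\le\frac{\out(T)}{\theta}
\qquad\text{and}\qquad
\sum_{i\notin T}\min\{1,\ell_\theta(i)\}\le\frac{2\out(T)}{\lambda}.
\]
\item Little load gives little influence:
\[
\out(T)\le\theta\,\ell_\theta(\ol T)+\lambda|T|+\lambda\sum_{i\notin T}\ell_\theta(i).
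\]
\end{enumerate}
\end{lemma}

\begin{proof}
From the formula for $\Phi$ we have $\Phi_{\theta/2}(y)\le\Phi_\theta(y)$ and $\Phi_{\theta/2}(y/2)\ge\Phi_\theta(y)/2$. Induction on the iterates gives $y_\theta/2\le y_{\theta/2}\le y_\theta$, which implies the first item.

Now drop the subscript $\theta$. The bound $w(S)\le\mu(S)/\theta$ gives $\ell(\ol T)\le\out(T)/\theta$. Since $y_i\ell(i)=\ell(i)/(1+\ell(i))$, we also have
\[
\frac12\sum_{i\notin T}\min\{1,\ell(i)\}\le\sum_{i\notin T}y_i\ell(i)=\sum_{S\not\subseteq T}w(S)\,y(S\setminus T)\le\frac{\out(T)}{\lambda}.
\]
Finally,
\[
\out(T)=\sum_{S\not\subseteq T}w(S)\big(\theta+\lambda y(S)\big)\le\theta\,\ell(\ol T)+\lambda\sum_{i\in[n]}y_i\ell(i),
\]
and $y_i\ell(i)\le\min\{1,\ell(i)\}$ gives the third item.
\end{proof}

\subsection{A Load Tester for Unitaries}
\label{subsec:estimator}

Given $R\subseteq[n]$ and $h\ge1$, we build a weighted tree of depth at most $2h$. Every node at even depth has a label, which is a subset of $[n]$. The root $o$ has label $R$.
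\begin{itemize}
\item A node at even depth less than $2h$ has one child for each $x\in\Z_4^n$ such that $S(x)$ meets its label. The edge has weight $\wh U(x)/\sqrt\theta$.
\item The child corresponding to $x$ has one child for each $i\in S(x)$, with label $\{i\}$. The edge has weight $\sqrt{\lambda/\theta}$.
\end{itemize}
Let $A_h$ be the Hermitian adjacency matrix whose (child, parent) entries are these weights.

\begin{lemma}
\label{lem:tree}
As $h\to\infty$, the entry $\bra o(I+A_h^2)^{-1}\ket o$ converges to $1/(1+\ell_\theta(R))$.
\end{lemma}

\begin{proof}
Let $A^v$ be the adjacency matrix of the subtree rooted at $v$, and let $g_v=\bra v(I+\mathrm{i}A^v)^{-1}\ket v$. The Schur complement formula gives
\[
g_v=\Bigg(1+\sum_{u\text{ child of }v}|A_h[u,v]|^2\,g_u\Bigg)^{-1}.
\]
In particular every $g_v$ is real, so $g_o=\bra o(I+A_h^2)^{-1}\ket o$.

If the children of a node corresponding to $x$ have values $y_i$ for $i\in S(x)$, then that node has value $\theta/(\theta+\lambda y(S(x)))$. Two levels of the recursion thus apply $\Phi_\theta$ once. By induction, a node with label $\{i\}$ at depth $2(h-j)$ has value $y_i^{(j)}$. Therefore
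\[
\frac1{g_o}=1+\sum_{S:\,S\cap R\ne\emptyset}\frac{\mu(S)}{\theta+\lambda\,y^{(h-1)}(S)},
\]
which tends to $1+\ell_\theta(R)$.
\end{proof}

We next give the algorithm access to the tree. A unitary $W$ \emph{block-encodes} a matrix $H$ if $H$ is its compression to the range of $\Pi$, the projector onto the all-zero state of some ancillas. Put $\Lambda=2/\sqrt\theta$.

\begin{lemma}
\label{lem:block}
The nodes can be represented by orthonormal states so that the following hold. The state $\ket o$ can be prepared with $h$ queries. There is a unitary $W$, whose controlled version takes $O(1)$ queries, that block-encodes a Hermitian matrix preserving the span of the node states and acting there as $A_h/\Lambda$. The set $R$ may be supplied in a quantum register.
\end{lemma}

\begin{proof}
Use a depth counter and $2h$ registers. An odd-numbered register holds a string $x$. The register after it holds a position in $[k+1]$, which selects an element of $S(x)$. The \emph{default state} $\ket{\varphi_e}$ of register $e$ is $\ket\psi$ for odd $e$, and the uniform superposition over $[k+1]$ for even $e$. A node at depth $e$ is represented by counter value $e$, its path from the root in the first $e$ registers, and default states in the others. These states are orthonormal, and the root takes $h$ queries to prepare.

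Let $\Gamma_e$ be the diagonal projector onto the basis states whose first $e$ registers describe a path in the tree. It depends on $R$ but not on $U$. Let $\alpha_e=1$ for odd $e$ and $\alpha_e=\sqrt{\lambda(k+1)}\le1$ for even $e$. Define
\[
M=\sum_{e=1}^{2h}\alpha_e\,\ketbra e{e-1}\otimes\Gamma_e\,\ketbra{\varphi_e}{\varphi_e},
\]
where $\ketbra{\varphi_e}{\varphi_e}$ acts on register $e$. Then $M$ maps a node to the combination of its children with coefficients $\wh U(x)$ or $\sqrt\lambda$, and $M^\dagger$ maps a node to its parent with the conjugate coefficient. So $(M+M^\dagger)/2$ acts as $A_h/\Lambda$ on the span of the nodes.

The operator $M$ is a product of contractions, and the only one that depends on $U$ is the projection of register $e$ onto $\ket\psi$. To block-encode this projection, use the counter to swap register $e$ into a fixed location, measure the projection coherently with one controlled reflection, and swap back. One more ancilla qubit averages the block encodings of $M$ and $M^\dagger$.
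\end{proof}

Let $T_j$ denote the $j$th Chebyshev polynomial. We use the following standard consequence of Jordan's lemma (see~\cite{GSLW19}). If $W$ block-encodes a Hermitian matrix $H$, and
\[
G=(2\Pi-I)W^\dagger(2\Pi-I)W,
\]
then $G^j$ block-encodes $T_{2j}(H)$. Put $s=\sqrt{1+\Lambda^2}$ and $r=(s-1)/(s+1)$. The Fourier series of the Poisson kernel gives
\begin{equation}
\label{eq:poisson}
\frac1{1+\Lambda^2z^2}=\sum_{j\ge0}p_j(-1)^jT_{2j}(z)\quad(|z|\le1),
\qquad p_0=\frac1s,\quad p_j=\frac{2r^j}s\ \ (j\ge1).
\end{equation}
The $p_j$ sum to one, and $\sum_{j>h}p_j\le r^h\le e^{-2h/(s+1)}$.

\begin{algorithm}[t]
\caption{Load Estimator for Quantum Unitaries}
\label{alg:load}
\vspace{0.5em}
\textbf{Input:} Oracle access to $U$ and $U^\dagger$, a set $R\subseteq[n]$, a scale $\theta$, an accuracy $\eta\in(0,1/2)$\\[0.3em]
\textbf{Output:} A sign in $\{-1,1\}$\\[0.6em]
\RLE$(U,R,\theta,\eta)$:
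\begin{enumerate}
\item Set $h=\lceil(s+1)\ln(1/\eta)\rceil$ and draw $j$ with probability $p_j$.
\item If $j>h$, return a uniformly random sign.
\item Otherwise prepare the root $\ket o$ of the tree of depth $2h$, with the ancillas of $W$ set to zero. Run the Hadamard test for $(-G)^j$ and return its outcome.
\end{enumerate}
\end{algorithm}

For a threshold $a>0$, call $R$ \emph{light} if $\ell_\theta(R)\le a/2$ and \emph{heavy} if $\ell_\theta(R)\ge a$.

\begin{lemma}
\label{lem:load-oracle}
For each fixed $a>0$, there is a Hermitian unitary $O_U=\sum_R\ketbra RR\otimes O_{U,R}$, whose controlled version takes $O(1/\sqrt\theta)$ queries, such that
\[
\big\|O_{U,R}\ket0-\ket0\big\|\le\tfrac13\ \text{ if $R$ is light},
\qquad
\big\|O_{U,R}\ket0+\ket0\big\|\le\tfrac13\ \text{ if $R$ is heavy}.
\]
\end{lemma}

\begin{proof}
Algorithm~\ref{alg:load} makes $O(h)$ queries, and its output has mean
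\[
\sum_{j\le h}p_j(-1)^j\bra oT_{2j}(A_h/\Lambda)\ket o .
\]
A closed walk of length at most $2h$ from the root stays within depth $h$. The mean is therefore unchanged if we replace $A_h$ by $A_{h'}$ for any $h'\ge h$. By~\eqref{eq:poisson} and Lemma~\ref{lem:tree}, letting $h'\to\infty$, the mean is within $\eta$ of $1/(1+\ell_\theta(R))$.

Choose $\eta$ to be a small constant depending on $a$. A constant number of repetitions then tells light sets from heavy sets with error at most $1/36$. Let $C$ be a unitary implementation of this test, with $R$ as a control register. All of its queries occur in the initial preparations or in controlled reflections about $\ket\psi$, so none has to be controlled. Take $O_U=C^\dagger ZC$, where $Z$ negates the outcome ``heavy.'' The two norms are at most $2\sqrt{1/36}$, and controlling $O_U$ only requires controlling $Z$.
\end{proof}

\subsection{Robust Gapped Group Testing}
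\label{subsec:count}

For an integer $\Delta\ge1$, define the \emph{residual load} outside $T$ by
\[
D_{\theta,\Delta}(T)=\sum_Sw_\theta(S)\min\Big\{1,\frac{|S\setminus T|}\Delta\Big\}.
\]
Up to a constant factor, this is the expected load of a random $1/\Delta$ fraction of $\ol T$. Fix the constants
\[
\tau=16,\qquad c_0=\frac{e^{-2\tau}}{4\tau},\qquad C_0=8e^{4\tau}.
\]

\begin{proposition}
\label{prop:count}
Fix $a>0$. For $\theta\in(0,1]$ and integers $0\le K\le n$ and $\Delta\ge1$, there is an algorithm $\Count(\theta,K,\Delta,a)$ that makes $O(\sqrt{(1+K/\Delta)/\theta})$ queries and behaves as follows with probability $9/10$. Let $B=\{i:\ell_\theta(i)\ge a\}$.
\begin{enumerate}
\item It outputs ``Small'' if some $T$ satisfies $|T|\le K$ and $D_{\theta,\Delta}(T)\le c_0a$.
\item It outputs ``Large'' if $|B|\ge K+\Delta$.
\item It outputs ``Large'' if $|B|\ge K-3\Delta$ and $D_{\theta,\Delta}(B)\ge C_0a$.
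\end{enumerate}
\end{proposition}

In the proof, the first term of identity~\eqref{eq:identity} adapts the adversary solution of~\cite{ABRW16}, and the other three terms account for residual load. The geometric series in the last step removes the error of the load tester without a logarithmic loss, as do the purifiers of~\cite{BJY24}.

\begin{proof}
We drop the subscript $\theta$. Let $\calX$ be the set of unitaries covered by the first item, and $\calY$ the set of those covered by the other two. We construct the vectors required by Lemma~\ref{lem:adversary}.

Give each $i\in[n]$ an independent exponential clock of rate one, and let $\bR_s$ be the set of clocks that have rung by time $s$. Put
\[
t=\tau/\Delta
\qquad\text{and}\qquad
m_s(R)=e^{Ks}\Pr[\bR_s=R]=e^{(K-n)s}(e^s-1)^{|R|}.
\]

\medskip\noindent\emph{Step 1: Data for $x\in\calX$.}
Enlarge $T$ to have exactly $K$ elements, which does not increase its residual load. On subsets of $\ol T$, the function $m_s$ is then the law of $\bR_s\setminus T$. For $i\notin T$ let
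\[
\beta_i=\frac4a\sum_{S\ni i:\ |S\setminus T|\le\Delta}w(S).
\]
The bound on residual load gives $\beta(\ol T)\le4c_0\Delta$. It also shows that the sets with $|S\setminus T|>\Delta$ have total weight at most $c_0a\le a/4$. Hence $\ell(R)\le\frac a4(1+\beta(R))$ for $R\subseteq\ol T$. For such $R$ define
\[
\chi(R)=\max\{0,1-\beta(R)\}
\qquad\text{and}\qquad
\chi'(R)=\sum_{i\notin T\cup R}\big(\chi(R)-\chi(R\cup\{i\})\big),
\]
and let both functions vanish on sets that meet $T$. Then $\chi(\emptyset)=1$, every $R$ with $\chi(R)\ne0$ is light for $x$, and $0\le\chi'\le4c_0\Delta$.

\medskip\noindent\emph{Step 2: Data for $y\in\calY$.}
If $|B|\ge K+\Delta$, replace $B$ by a subset of size $K+\Delta$. Now $K-3\Delta\le|B|\le K+\Delta$ in all cases, and every set that meets $B$ is heavy for $y$. For $0\le s\le t$,
\begin{equation}
\label{eq:masses}
\sum_{R\cap B=\emptyset}m_s(R)=e^{(K-|B|)s}\le e^{3\tau}
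\qquad\text{and}\qquad
\sum_{|R\cap B|=1}m_s(R)\le e^{3\tau}|B|(e^s-1).
\end{equation}
We claim that
\begin{equation}
\label{eq:survive}
\sum_{\substack{R\cap B=\emptyset\\ R\text{ not heavy}}}m_t(R)=e^{(K-|B|)t}\,\Pr[\ell(\bR_t\setminus B)<a]\le e^{-\tau}.
\end{equation}
This is clear when $|B|=K+\Delta$. Otherwise the third item applies. Let $X=\ell(\bR_t\setminus B)$. Then
\[
\Ex X=\sum_Sw(S)\big(1-e^{-t|S\setminus B|}\big)\ge\frac{D_\Delta(B)}2\ge\frac{C_0a}2.
\]
For $i\notin B$ let $X_i=\ell(\bR_t\setminus(B\cup\{i\}))$. We have $0\le X-X_i\le\ell(i)<a$. Also $\sum_i(X-X_i)\le X$, because each $S$ contributes to at most one of the differences. The Efron--Stein inequality, in the form $\Var X\le\sum_i\Ex[(X-X_i)^2]$ of~\cite[Theorem~3.1]{BLM13}, gives $\Var X\le a\Ex X$. By Chebyshev's inequality, $\Pr[X<a]\le4a/\Ex X\le e^{-4\tau}$. This proves~\eqref{eq:survive}.

\medskip\noindent\emph{Step 3: An identity.}
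Fix $x\in\calX$ and $y\in\calY$, and let
\[
F(s)=\sum_{R\cap B=\emptyset}m_s(R)\chi(R),
\qquad\text{so that }F(0)=1.
\]
The process $\bR_s\setminus T$ adds each absent element of $\ol T$ at rate one. Suppose its current value $R$ is disjoint from $B$. Adding $i$ lowers the quantity $\chi(R)\one{R\cap B=\emptyset}$ by $\chi(R)-\chi(R\cup\{i\})$, and by a further $\chi(R\cup\{i\})$ if $i\in B$. Since $m_s(R\cup\{i\})=(e^s-1)m_s(R)$, we get
\[
-\frac{dF}{ds}=\sum_{R\cap B=\emptyset}m_s(R)\chi'(R)+\frac1{e^s-1}\sum_{|R\cap B|=1}m_s(R)\chi(R).
\]
Integrate from $0$ to $t$, and split $F(t)$ according to whether $R$ is heavy for $y$:
\begin{equation}
\label{eq:identity}
\begin{split}
1={}&\int_0^t\sum_{|R\cap B|=1}\frac{m_s(R)\chi(R)}{e^s-1}\,ds
+\sum_{\substack{R\cap B=\emptyset\\ R\text{ heavy}}}m_t(R)\chi(R)\\
&+\sum_{\substack{R\cap B=\emptyset\\ R\text{ not heavy}}}m_t(R)\chi(R)
+\int_0^t\sum_{R\cap B=\emptyset}m_s(R)\chi'(R)\,ds .
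\end{split}
\end{equation}

The first line equals $\sum_R\ip{u_{x,R}}{v_{y,R}}$ for the following vectors in $L^2(0,t)\oplus\mathbb{C}$:
\begin{align*}
u_{x,R}&=\chi(R)\Big((st)^{-1/4}\sqrt{m_s(R)},\ \sqrt{m_t(R)}\Big),\\
v_{y,R}&=\Big(\one{|R\cap B|=1}\,\frac{(st)^{1/4}\sqrt{m_s(R)}}{e^s-1},\ \one{R\cap B=\emptyset,\ R\text{ heavy}}\sqrt{m_t(R)}\Big).
\end{align*}
Note that $u_{x,R}=0$ unless $R$ is light for $x$, and $v_{y,R}=0$ unless $R$ is heavy for $y$. Using~\eqref{eq:masses} and $e^s-1\ge s$,
\[
\sum_R\|u_{x,R}\|^2\le3
\qquad\text{and}\qquad
\sum_R\|v_{y,R}\|^2\le e^{3\tau}(2|B|t+1)\le e^{3\tau}\big(2\tau(1+K/\Delta)+1\big).
\]
Let $L=O(\sqrt{1+K/\Delta})$ be the square root of the product of these two bounds.

Call the second line of~\eqref{eq:identity} $E_0(x,y)$. Each of its terms is an inner product, weighted by $m$, of a function determined by $x$ and a function determined by $y$. In the first term the norms are at most $1$ and $e^{-\tau/2}$, by~\eqref{eq:survive}. In the second they are at most $4c_0\Delta\sqrt t$ and $e^{3\tau/2}\sqrt t$, whose product is $e^{-\tau/2}$. For each $R$, the input enters all of our vectors only through scalar coefficients, so they lie in a fixed finite-dimensional space. Thus
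\[
\gamma_2(E_0)\le2e^{-\tau/2}<7\cdot10^{-4}.
\]

\medskip\noindent\emph{Step 4: Inserting the load tester.}
Take the operators of Lemma~\ref{lem:load-oracle}. Let $f_{x,R}=O_{x,R}\ket0-\ket0$ if $R$ is light for $x$, and $g_{y,R}=O_{y,R}\ket0+\ket0$ if $R$ is heavy for $y$. In the remaining cases set these vectors to zero. The function
\[
E_R(x,y)=\tfrac12\big(\ip0{g_{y,R}}-\ip{f_{x,R}}0+\ip{f_{x,R}}{g_{y,R}}\big),
\]
where $0$ stands for $\ket0$, has $\gamma_2(E_R)\le7/18<1/2$. If $R$ is light for $x$ and heavy for $y$, then
\[
\bra0O_{x,R}(O_{x,R}-O_{y,R})\ket0=2\big(1-E_R(x,y)\big).
\]
Choose an integer $b$ with $2^{-b}L\le10^{-4}$. Since $\gamma_2\big(\frac12\sum_{j=0}^{b-1}E_R^j\big)\le1$, we can write this sum as $\ip{f'_{x,R}}{g'_{y,R}}$ with vectors of norm at most one. Put
\[
u_x=\sum_R\ket R\otimes O_{x,R}\ket0\otimes u_{x,R}\otimes f'_{x,R},
\qquad
v_y=\sum_R\ket R\otimes\ket0\otimes v_{y,R}\otimes g'_{y,R}.
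\]
Then $\sup_x\|u_x\|\cdot\sup_y\|v_y\|\le L$, and
\begin{align*}
\ip{u_x}{((O_x-O_y)\otimes I)v_y}
&=\sum_R\ip{u_{x,R}}{v_{y,R}}\big(1-E_R(x,y)^b\big)\\
&=1-E_0(x,y)-\sum_R\ip{u_{x,R}}{v_{y,R}}E_R(x,y)^b.
\end{align*}
The last sum has $\gamma_2\le2^{-b}L\le10^{-4}$. Lemma~\ref{lem:adversary} now gives an algorithm with $O(1+L)$ controlled uses of $O_U$, each of which takes $O(1/\sqrt\theta)$ queries.
\end{proof}

\subsection{The Tester and Its Analysis}
\label{subsec:tester}

The tester is Algorithm~\ref{alg:tester}. Its description and analysis use the constants
\[
a_*=\frac{c_0}{C_0},\qquad\kappa=c_0a_*,\qquad c_1=\frac\kappa{256}.
\]
Let $\Delta_0$ be the largest power of two that is at most $k+1$. Let $J$ be the least integer with $2^{-J}\Delta_0\le\delta/16$. A call to \Count\ with parameters $\theta$ and $\Delta$ has \emph{level} $j$ if $\theta\Delta=2^{j-J}\Delta_0$.

\begin{algorithm}[t]
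\caption{Tolerant Quantum $k$-Junta Tester}
\label{alg:tester}
\vspace{0.5em}
\textbf{Input:} Oracle access to $U$ and $U^\dagger$, parameters $k$ and $\delta$\\[0.3em]
\textbf{Output:} ``Yes'' or ``No''\\[0.6em]
\TJT$(U,k,\delta)$:
\begin{enumerate}
\item Set $\theta=1$ and $\Delta=\Delta_0$.
\item Repeat $J$ times: call $\Count(\theta,\,k+1-\Delta,\,\Delta,\,1)$.
\begin{enumerate}
\item If the answer is ``Small,'' halve $\theta$.
\item If the answer is ``Large'' and $\Delta>1$, halve $\Delta$.
\item If the answer is ``Large'' and $\Delta=1$, output ``No'' and stop.
\end{enumerate}
\item For $\Delta'=\Delta,2\Delta,4\Delta,\dots,\Delta_0$, call $\Count(\theta,\,k+\Delta'-1,\,\Delta',\,a_*)$.
\item Output ``Yes'' if every answer in Step 3 is ``Small,'' and ``No'' otherwise.
\end{enumerate}
Each call of level $j$ takes the majority of $O(j+1)$ runs, so that its error is at most $2^{-j}/40$.
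\vspace{0.3em}
\end{algorithm}

\begin{theorem}
\label{thm:main}
Let $k\ge1$ and $\delta\in(0,1]$. The algorithm $\TJT(U,k,\delta)$ makes $O(\sqrt{k/\delta})$ queries. With probability at least $9/10$, it outputs
\begin{enumerate}
\item ``No'' if $\Inf_{\ol T}[U]\ge\delta$ for every $T$ with $|T|\le k$; and
\item ``Yes'' if, for some integer $0\le d\le k$ and some $T$ with $|T|\le k-d$,
\[
\Inf_{\ol T}[U]\le c_1\delta\cdot\max\{k^{-1/2},\,d/k\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Each iteration of Step 2 halves $\theta\Delta$, so the calls in Step 2 have levels $J,J-1,\dots,1$. The calls in Step 3 have levels $0,1,2,\dots$. Thus each level occurs at most twice, and a call of level $j$ has
\begin{equation}
\label{eq:level}
2^j\delta/32<\theta\Delta\le2^j\delta/16.
\end{equation}
Every call has $0\le K\le2k$ and $\Delta\le k+1$, so one run costs $O(\sqrt{k/(\theta\Delta)})$ queries. The total is
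\[
\sum_{j\ge0}O\Big((j+1)\,2^{-j/2}\sqrt{k/\delta}\Big)=O\big(\sqrt{k/\delta}\big).
\]

Say that a call \emph{errs} if one of the conditions of Proposition~\ref{prop:count} holds and the call returns the other answer. The probability that some call errs is at most $2\sum_{j\ge0}2^{-j}/40=1/10$. Lemmas~\ref{lem:sound} and~\ref{lem:complete} below show that the output is correct otherwise.
\end{proof}

\begin{corollary}
\label{cor:main}
There is an absolute constant $c>0$ for which the following hold, for all $k\ge1$ and $\eps\in(0,1]$, with success probability $9/10$.
\begin{enumerate}
\item An $O(\sqrt k/\eps)$-query algorithm rejects every unitary with $\dist(U,\calJ_k)\ge\eps$, and accepts every unitary with $\dist(U,\calJ_{k-d})\le c\eps\max\{k^{-1/4},\sqrt{d/k}\}$ for some $0\le d\le k$.
\item An $O(\sqrt{k/\eps})$-query quantum algorithm rejects every Boolean function that is $\eps$-far from all $k$-juntas, and accepts every Boolean function that is $c\eps\max\{k^{-1/2},d/k\}$-close to a $(k-d)$-junta for some $0\le d\le k$.
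\end{enumerate}
\end{corollary}

\begin{proof}
Combine Lemma~\ref{lem:dist-inf} with Theorem~\ref{thm:main}. Use $\delta=\eps^2$ for unitaries, and $\delta=\eps$ for the phase oracle of a Boolean function. The value $c=c_1/4$ works in both cases.
\end{proof}

It remains to prove the two lemmas. Recall that $\out(T)=\Inf_{\ol T}[U]$ when $|T|\le k$.

\begin{lemma}
\label{lem:sound}
If $\out(T)\ge\delta$ for all $|T|\le k$ and no call errs, then the output is ``No.''
\end{lemma}

\begin{proof}
Assume that the algorithm reaches Step 3, and let $\theta,\Delta$ be the values at that point.

We first observe that at most $k$ qubits have $\ell_\theta(i)\ge2$. If $\theta=1$, all loads are at most $1$. Otherwise some call of Step 2 at scale $2\theta$ answered ``Small.'' By the second item of Proposition~\ref{prop:count}, at most $k$ qubits have $\ell_{2\theta}(i)\ge1$, and Lemma~\ref{lem:loads} gives $\ell_\theta\le2\ell_{2\theta}$.

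Let $B=\{i:\ell_\theta(i)\ge a_*\}$. Since $C_0a_*=c_0$, the third item of Proposition~\ref{prop:count} shows that the call of Step 3 with parameter $\Delta'$ answers ``Large'' whenever
\begin{equation}
\label{eq:large}
|B|>k+1-2\Delta'\qquad\text{and}\qquad D_{\theta,\Delta'}(B)\ge c_0.
\end{equation}
We distinguish three cases.

\medskip\noindent\textbf{Case 1:} $|B|\ge k+2\Delta-1$. The call with $\Delta'=\Delta$ answers ``Large'' by the second item of Proposition~\ref{prop:count}.

\medskip\noindent\textbf{Case 2:} $|B|\le k+1-2\Delta$. Let $\Delta'$ be the largest power of two with $|B|\le k+1-\Delta'$. Then $2\Delta\le\Delta'\le\Delta_0$, and the first half of~\eqref{eq:large} holds. Step 2 moved below the value $\Delta'$, so a call $\Count(\theta',k+1-\Delta',\Delta',1)$ with $\theta'\ge\theta$ answered ``Large.'' The set $B$ is small enough to serve as $T$ in that call, and therefore $D_{\theta',\Delta'}(B)>c_0$. Weights do not decrease when the scale is halved, so $D_{\theta,\Delta'}(B)>c_0$ as well. Thus~\eqref{eq:large} holds.

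\medskip\noindent\textbf{Case 3:} $k+1-2\Delta<|B|<k+2\Delta-1$. The first half of~\eqref{eq:large} holds for all $\Delta'\ge\Delta$. Let $T$ consist of the $\min\{k,|B|\}$ elements of $B$ with the largest loads. The set $B\setminus T$ has fewer than $2\Delta$ elements, each of load less than $2$. So for all $\Delta'\ge\Delta$,
\begin{equation}
\label{eq:trim}
D_{\theta,\Delta'}(B)\ge D_{\theta,\Delta'}(T)-\frac1{\Delta'}\sum_{i\in B\setminus T}\ell_\theta(i)\ge D_{\theta,\Delta'}(T)-4.
\end{equation}
The definition of residual load gives $\ell_\theta(\ol T)\le\Delta D_{\theta,\Delta}(T)$. Since $\Delta_0\le k+1$ and all sets of positive weight have size at most $k+1$, it also gives $\sum_{i\notin T}\ell_\theta(i)\le(k+1)D_{\theta,\Delta_0}(T)$. Now apply the third item of Lemma~\ref{lem:loads}, with $\theta\Delta\le\delta/16$ and $\lambda(k+1)=\delta/16$:
\[
\delta\le\out(T)\le\frac\delta{16}\Big(D_{\theta,\Delta}(T)+1+D_{\theta,\Delta_0}(T)\Big).
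\]
Hence $D_{\theta,\Delta'}(T)\ge7$ for some $\Delta'\in\{\Delta,\Delta_0\}$. By~\eqref{eq:trim}, this $\Delta'$ satisfies~\eqref{eq:large}.
\end{proof}

\begin{lemma}
\label{lem:complete}
If some $T$ has $|T|\le k-d$ and $\out(T)\le c_1\delta\max\{k^{-1/2},d/k\}$, and no call errs, then the output is ``Yes.''
\end{lemma}

\begin{proof}
Write $\nu=\out(T)$ and $T_\theta=T\cup\{i:\ell_\theta(i)\ge1\}$. The second item of Lemma~\ref{lem:loads} gives, for all $\theta$ and $\Delta$,
\begin{equation}
\label{eq:witnesses}
D_{\theta,\Delta}(T)\le\frac\nu\theta,
\qquad
|T_\theta|\le|T|+\frac{2\nu}\lambda,
\qquad
D_{\theta,\Delta}(T_\theta)\le\frac{2\nu}{\lambda\Delta}.
\end{equation}
A residual load of at most $\kappa$ meets the ``Small'' condition for both thresholds $a\in\{a_*,1\}$.

Suppose first that $\nu\le c_1\delta/\sqrt k$. The calls that can cause the output ``No'' are those of Step 3 and those of Step 2 with $\Delta=1$. Each has the form $\Count(\theta,k+\Delta-1,\Delta,a)$. For such a call,~\eqref{eq:level} gives
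\[
\frac\nu\theta\cdot\frac{2\nu}{\lambda\Delta}\le\frac{1024(k+1)\nu^2}{\delta^2}\le2048c_1^2\le\kappa^2.
\]
If $\nu/\theta\le\kappa$, then $T$ forces the answer ``Small.'' Otherwise $2\nu/\lambda\le\kappa\Delta<\Delta$. Then $|T_\theta|\le k+\Delta-1$ by integrality and $D_{\theta,\Delta}(T_\theta)\le\kappa$, so $T_\theta$ forces the answer ``Small.''

Suppose instead that $d\ge1$ and $\nu\le c_1\delta d/k$. Then $2\nu/\lambda\le64c_1d=\kappa d/4$. Let $\Delta_*$ be the largest power of two that is at most $d/2+1$, so that $d/4<\Delta_*\le\Delta_0$. By~\eqref{eq:witnesses}, for every $\theta$ and every $\Delta\ge\Delta_*$,
\[
|T_\theta|\le k-d/2\le k+1-\Delta_*
\qquad\text{and}\qquad
D_{\theta,\Delta}(T_\theta)\le\kappa.
\]
Every call of Step 2 with $\Delta=\Delta_*$ therefore answers ``Small.'' So $\Delta$ never drops below $\Delta_*$, and Step 2 does not output ``No.'' The calls of Step 3 have $K\ge k$ and $\Delta'\ge\Delta_*$, so they answer ``Small'' too.
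\end{proof}

\section{A Lower Bound for Tolerantly Testing Quantum $k$-Juntas}
\label{sec:lb}

We now show that the tolerance $\eps\sqrt{d/k}$ in Corollary~\ref{cor:main} has the right order when $d$ is large.

\begin{theorem}
\label{thm:lb}
Let $k$ be sufficiently large, and suppose that $n\ge2k$, $k^{0.9}\le d\le k/300$, and $2^{-\sqrt k}\le\eps\le1/3$. Every algorithm for Problem~\ref{prob:main} with $\eps'=16\eps\sqrt{d/k}$ makes
\[
\Omega\Big(\frac{k^{3/5}}\eps\cdot\Big(\frac dk\Big)^{11/5}\Big)
\]
queries, even if controlled queries are allowed. For $d\ge k^{0.96}$, this is $\Omega(k^{0.51}/\eps)$.
\end{theorem}

The hard instances depend on integers $q\ge2$, $N$, $r$ and a probability $p$. The \emph{vertices} are the pairs $(j,v)\in[q]\times[N]$, and those with a given $j$ form a \emph{block}. There are $q^2N$ \emph{data qubits}, indexed by $(j,v,a)\in[q]\times[N]\times\Z_q$.

A \emph{sample} $\sigma$ is either \emph{blank} or a pair $(v,a)\in[N]^q\times\Z_q^q$. A non-blank sample has the $q$ vertices $(j,v_j)$, and it selects the set of data qubits $S_\sigma=\{(j,v_j,a_j):j\in[q]\}$. A blank sample has no vertices and selects $S_\sigma=\emptyset$. Under both of the following distributions, a sample is blank with probability $1-p$, and otherwise $v$ is uniform.
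\begin{itemize}
\item Under $\pi$, the vector $a$ is uniform and independent of $v$.
\item Under $\pi_z$, where $z:[q]\times[N]\to\Z_q$, we draw a uniform \emph{color} $b\in\Z_q$ and set $a_j=z(j,v_j)+b$ for all $j$.
\end{itemize}
Given a sample $\sigma_\omega$ for every \emph{address} $\omega\in\{0,1\}^r$, define
\[
U=\sum_\omega\ketbra\omega\omega\otimes Z_{S_{\sigma_\omega}},
\]
where $Z_S$ applies Pauli $Z$ to the qubits in $S$. Note that $U=U^\dagger$. In the \emph{null} case the samples are drawn independently from $\pi$. In the \emph{planted} case $z$ is chosen uniformly, and the samples are then drawn independently from $\pi_z$.

\begin{proposition}
\label{prop:indist}
There is an absolute constant $c_2>0$ such that the following holds when $q\le N^{2/5}$. If an algorithm makes $Q\le c_2N^{3/5}/(q\sqrt p)$ possibly controlled queries, then its average acceptance probabilities in the two cases satisfy
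\[
\sqrt{P_{\mathrm{planted}}}\le\sqrt{P_{\mathrm{null}}}+\frac1{10}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Set
\[
q=\Big\lfloor\frac k{8d}\Big\rfloor,\qquad N=\Big\lceil\frac{4d}q\Big\rceil,\qquad p=8\eps^2,\qquad r=\big\lceil\log_2(k^2/p)\big\rceil.
\]
For large $k$ we have $q\ge k/(16d)$, $4d\le qN\le5d$, $q^2N\le5k/8$, $r\le d$, and $q\le N^{2/5}$. Tensor $U$ with Pauli $Z$ on enough \emph{padding qubits} to bring the number of address, data, and padding qubits to $k-d+qN$. This is at most $n$, and we leave any further qubits idle.

The influence of a set $E$ of data qubits is the fraction of addresses $\omega$ for which $S_{\sigma_\omega}$ meets $E$. Each padding qubit has influence one.

In the planted case, a Chernoff bound shows that with probability $1-o(1)$ at most a $2p$ fraction of the samples are non-blank. Some color $b$ is then used by at most a $2p/q$ fraction of the addresses. The $qN$ qubits $(j,v,z(j,v)+b)$ are selected only by samples of color $b$. By Lemma~\ref{lem:dist-inf},
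\[
\dist(U,\calJ_{k-d})^2\le\frac{2p}q\le\frac{256\eps^2d}k.
\]

In the null case, a fixed set $E$ of at least $qN/2$ data qubits is met by each sample with probability at least $p(1-e^{-|E|/(qN)})>0.39p$. We have $p2^r\ge k^2$, and there are at most $2^k$ such sets. By Chernoff and union bounds, with probability $1-o(1)$ all of them have influence at least $p/4$. A set $T$ of at most $k$ qubits misses either a padding qubit or at least $qN-d-r\ge qN/2$ data qubits. So $\Inf_{\ol T}[U]\ge p/4$, and Lemma~\ref{lem:dist-inf} gives $\dist(U,\calJ_k)^2\ge p/8=\eps^2$.

A correct tester thus has $P_{\mathrm{planted}}\ge0.9-o(1)$ and $P_{\mathrm{null}}\le0.1+o(1)$. By Proposition~\ref{prop:indist} it makes $\Omega(N^{3/5}/(q\eps))$ queries. Substituting $N=\Theta(d^2/k)$ and $q=\Theta(k/d)$ gives the bound.
\end{proof}

We prove Proposition~\ref{prop:indist} by recording queries~\cite{Zha19,HM21}. Give each address a \emph{cell}, with one basis state for each sample and one more basis state $\ket\bot$. For a distribution $\varpi$ on samples, define operators on a cell by
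\[
C_\varpi=\sum_\sigma\sqrt{\varpi(\sigma)}\,\ketbra\sigma\bot,
\qquad
F_\varpi=I-\ketbra\bot\bot-C_\varpi C_\varpi^\dagger+C_\varpi+C_\varpi^\dagger.
\]
The operator $F_\varpi$ is the reflection that exchanges $\ket\bot$ and $\sum_\sigma\sqrt{\varpi(\sigma)}\ket\sigma$.

An oracle with independent samples from $\varpi$ can be simulated exactly as follows. Start with $\bot$ in every cell. To answer a query at address $\omega$, apply $F_\varpi$ to cell $\omega$, apply $Z_{S_\sigma}$ if that cell holds a sample $\sigma$, and apply $F_\varpi$ again. For a controlled query, only the middle step is controlled. This is the purified oracle, conjugated by $F_\varpi$ on all cells.

In the null case we use $C=C_\pi$ and $F=F_\pi$. In the planted case we add a register holding the uniform superposition over $z$, and use
\[
C'=\sum_zC_{\pi_z}\otimes\ketbra zz,
\qquad
F'=\sum_zF_{\pi_z}\otimes\ketbra zz.
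\]

A basis state $H$ of the cells is a \emph{database}. It defines a hypergraph on all $qN$ vertices, with one edge for each cell that holds a non-blank sample. Let $e(H)$ be the number of edges. Let $c(H)$, the number of \emph{collisions}, be $q\,e(H)$ minus the number of covered vertices. We write $\hat e$ and $\hat c$ for the corresponding diagonal operators.

Call $H$ a \emph{forest} if the incidence graph of its hypergraph has no cycle. For a forest, let $\mathcal{Z}_H$ be the set of $z$ such that, for every recorded sample $(v,a)$, the value $a_j-z(j,v_j)$ does not depend on $j$. This set is nonempty, and it is a coset of the group of functions that are constant on each connected component. Isolated vertices count as components. Let $\ket{\phi_H}$ be the uniform superposition over $\mathcal{Z}_H$, and define a partial isometry $V$ by
\[
V\ket H=\begin{cases}\ket H\ket{\phi_H}&\text{if $H$ is a forest,}\\0&\text{otherwise.}\end{cases}
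\]

For an address $\omega$ and a database $H$ with $\bot$ in cell $\omega$, let $H+\sigma$ be the result of writing $\sigma$ in that cell. The \emph{sector} $(\omega,H)$ is the subspace in which the queried address is $\omega$ and the database is $H$ or some $H+\sigma$. The sectors are orthogonal and span the whole space. The operators $F$, $F'$, and $V$ all preserve the pair $(\omega,H)$.

\begin{lemma}
\label{lem:moments}
Let $P=6Q\sqrt p$, and assume $qP\le N$. Every intermediate state $\Psi$ of the null simulation of a $Q$-query algorithm satisfies
\[
\|\hat e\Psi\|\le P\qquad\text{and}\qquad\|\hat c\Psi\|\le P\sqrt{2qP/N}.
\]
\end{lemma}

\begin{lemma}
\label{lem:one-step}
On the sector $(\omega,H)$,
\[
\|F'V-VF\|=O\Big(\frac{\sqrt p}N\Big(q\sqrt{e(H)}+q^2\big(1+c(H)\big)\Big)\Big).
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:indist}]
The map $V$ sends the initial null state to the initial planted state. It commutes with the algorithm's own operations and with the middle step of each query. So if $\Psi$ and $\Psi'$ are the final null and planted states, then $\|\Psi'-V\Psi\|$ is at most the sum of $\|(F'V-VF)\Psi_j\|$ over the $2Q$ null states $\Psi_j$ to which $F$ is applied.

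Neither $e$ nor $c$ decreases when a sample is added, so on each sector the bound of Lemma~\ref{lem:one-step} is dominated by the same expression in $\hat e$ and $\hat c$. Also $\|\hat e^{1/2}\Psi_j\|^2\le\|\hat e\Psi_j\|$. For $c_2\le1/6$ we have $qP\le6c_2N^{3/5}\le N$, so Lemma~\ref{lem:moments} applies and gives
\[
\|\Psi'-V\Psi\|=O\Big(\frac{qP^{3/2}}N+\frac{q^2P}N+\frac{(qP)^{5/2}}{N^{3/2}}\Big).
\]
Using $q\le N^{2/5}$, each term is $O(c_2)$. For small $c_2$ the total is at most $1/10$. The projector $\Pi_{\mathrm{acc}}$ onto acceptance commutes with the contraction $V$, and hence $\|\Pi_{\mathrm{acc}}\Psi'\|\le\|\Pi_{\mathrm{acc}}\Psi\|+1/10$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Let $f\in\{e,c\}$. The norm $\|\hat f\Psi\|$ starts at zero and changes only when $F$ is applied, when it grows by at most $\|[\hat f,F]\Psi\|$. On a sector, $F=I-\ketbra uu$ for the vector $\ket u=\ket\bot-\sum_\sigma\sqrt{\pi(\sigma)}\ket\sigma$, which has norm $\sqrt2$. So on that sector
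\[
\|[\hat f,F]\|\le2\sqrt2\,\big\|(\hat f-f(H))u\big\|\le3\Big(\Ex_{\sigma\sim\pi}\big[(f(H+\sigma)-f(H))^2\big]\Big)^{1/2}.
\]
For $f=e$ the right side is $3\sqrt p$. There are $2Q$ applications of $F$, which proves the first bound.

For $f=c$, the increment counts the vertices of $\sigma$ that $H$ already covers. For a non-blank sample, this is a sum of $q$ independent indicators, each of mean at most $e(H)/N$. The second moment of the increment is therefore at most $p\big(qe(H)/N+(qe(H)/N)^2\big)$. Summing over sectors and using the first bound,
\[
\|[\hat c,F]\Psi\|^2\le9p\Big(\frac{qP}N+\frac{q^2P^2}{N^2}\Big)\le9p\cdot\frac{2qP}N.
\]
Adding up the $2Q$ increments proves the second bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:one-step}]
If $H$ is not a forest, then $V$ vanishes on the sector. So let $H$ be a forest, and put $m=1+c(H)$. A component with $j\ge1$ edges contributes $j-1$ collisions and has at most $j$ vertices in each block. Hence every component has at most $m$ vertices in each block. Moreover, the sum of $j^2=j+j(j-1)$ over the components is at most $e(H)+m^2$.

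Call $v\in[N]^q$ \emph{separated} if its $q$ vertices lie in distinct components. Call $\sigma$ \emph{good} if it is blank or its $v$ is separated; equivalently, $H+\sigma$ is a forest. By a union bound over pairs of blocks, the probability $\eta$ under $\pi$ that a sample is not good satisfies
\[
\eta\le\frac{pq^2(e(H)+m^2)}{N^2}.
\]
For a good non-blank $\sigma$, the set $\mathcal{Z}_{H+\sigma}$ is a $q^{1-q}$ fraction of $\mathcal{Z}_H$. For $z\in\mathcal{Z}_H$, the ratio $\pi_z(\sigma)/\pi(\sigma)$ equals $q^{q-1}$ on this subset and zero elsewhere. Therefore, for every good $\sigma$ and every $z$,
\begin{equation}
\label{eq:bayes}
\sqrt{\pi_z(\sigma)}\,\phi_H(z)=\sqrt{\pi(\sigma)}\,\phi_{H+\sigma}(z).
\end{equation}

We first compare $C'$ with $C$. By~\eqref{eq:bayes}, $VC\ket H$ is the part of the unit vector $C'V\ket H$ in which $\sigma$ is good, and this part has squared norm $1-\eta$. Both operators vanish on the states $\ket{H+\sigma}$. Thus $\|C'V-VC\|=\sqrt\eta$.

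We next compare the adjoints, which both vanish on $\ket H$. Let $\xi=\sum_\sigma\alpha_\sigma\ket{H+\sigma}$ be a unit vector. Define $g(\sigma)=\alpha_\sigma/\sqrt{\pi(\sigma)}$ for good $\sigma$ and $g(\sigma)=0$ otherwise, and let $X(z)=\Ex_{\sigma\sim\pi_z}[g(\sigma)]$. By~\eqref{eq:bayes},
\[
C'^\dagger V\xi=\ket H\sum_zX(z)\phi_H(z)\ket z,
\qquad\text{whereas}\qquad
VC^\dagger\xi=\Big(\sum_\sigma\alpha_\sigma\sqrt{\pi(\sigma)}\Big)\ket H\ket{\phi_H}.
\]
For uniform $z\in\mathcal{Z}_H$, the mean of $X$ is $\sum_{\sigma\text{ good}}\alpha_\sigma\sqrt{\pi(\sigma)}$. By Cauchy--Schwarz, this is within $\sqrt\eta$ of the full sum. So the two vectors are at distance at most $\sqrt\eta+\sqrt{\Var X}$.

To bound the variance, write
\[
X=(1-p)\,g(\text{blank})+p\Ex_v[X_v],
\qquad
X_v(z)=\Ex_{b\in\Z_q}\Big[g\big(v,(z(j,v_j)+b)_{j\in[q]}\big)\Big].
\]
A uniform $z\in\mathcal{Z}_H$ is a fixed solution plus an independent uniform shift on each component. If $v$ is not separated, then $X_v=0$. If $v$ is separated, then the values $z(j,v_j)$ are independent and uniform. Jensen's inequality therefore gives
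\[
p\Ex_v\Ex_z|X_v|^2\le\Ex_{\sigma\sim\pi}|g(\sigma)|^2\le1.
\]

The variable $X_v$ depends only on the differences between the shifts of the $q$ components that $v$ meets. If $v$ and $v'$ meet at most one common component, these two families of differences are independent, and so are $X_v$ and $X_{v'}$. For fixed $v$, a uniform $v'$ shares two components with $v$ with probability at most $\binom q2(qm/N)^2$. Bounding each remaining covariance by $(\Ex|X_v|^2+\Ex|X_{v'}|^2)/2$, we obtain
\[
\Var X\le p^2\cdot\frac{q^4m^2}{N^2}\cdot\Ex_v\Ex_z|X_v|^2\le\frac{pq^4m^2}{N^2}.
\]

Finally, $V$ commutes with $\ketbra\bot\bot$, and $C$ and $C'$ are contractions. The formula for $F_\varpi$ gives
\[
\|F'V-VF\|\le2\|C'V-VC\|+2\|C'^\dagger V-VC^\dagger\|\le4\sqrt\eta+\frac{2\sqrt p\,q^2m}N,
\]
and the bound on $\eta$ completes the proof.
\end{proof}

\section{Trading Queries for Tolerance}
\label{sec:tradeoff}

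With more queries we can reach tolerances above $\eps/k^{1/4}$ without slack. We run Algorithm~\ref{alg:tester} with $k+d$ in place of $k$. Any far unitary that it may fail to reject is close to a $(k+d)$-junta, and such a unitary is exposed by about $d$ Pauli samples.

\begin{theorem}
\label{thm:tradeoff}
For $k^{-1/2}\le\rho\le\sqrt{c_1}/4$, Problem~\ref{prob:main} with no slack and $\eps'=\rho\eps$ can be solved with
\[
O\Big(\frac{\sqrt k}\eps+\frac{k\rho^2\log(1/\rho)}{\eps^2}\Big)
\]
queries.
\end{theorem}

\begin{proof}
Let $\delta=\eps^2$ and $d=\lceil16\rho^2k/c_1\rceil\le k$. As before, we may assume $n\ge2k$. The algorithm accepts if both of the following tests pass.
\begin{enumerate}
\item Run $\TJT(U,k+d,\delta/4)$, amplified to error $1/30$. The test passes on ``Yes.''
\item Measure $m=\big\lceil(24/\delta)\ln\big(30\binom{k+d}d\big)\big\rceil$ copies of $\ket\psi$. The test passes if, for some $T$ with $|T|\le k$, fewer than $\delta m/2$ of the outcomes $x$ have $\supp(x)\not\subseteq T$.
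\end{enumerate}
Since $m=O(d\log(2ek/d)/\delta)$, the query bound follows.

Suppose $\dist(U,\calJ_k)\le\rho\eps$. By Lemma~\ref{lem:dist-inf}, some $T$ with $|T|\le k$ has
\[
\Inf_{\ol T}[U]\le2\rho^2\delta\le c_1\cdot\frac\delta4\cdot\frac d{k+d}.
\]
The first test fails with probability at most $1/30$ by Theorem~\ref{thm:main}. The second fails with probability at most $4\rho^2\le1/30$ by Markov's inequality.

Suppose $\dist(U,\calJ_k)\ge\eps$. If every $T'$ with $|T'|=k+d$ has $\Inf_{\ol{T'}}[U]\ge\delta/4$, then the first test fails with probability at least $29/30$. Otherwise fix such a set $T'$ with $\Inf_{\ol{T'}}[U]<\delta/4$. By subadditivity, every $d$-element subset $E\subseteq T'$ satisfies
\[
\Inf_E[U]\ge\Inf_{\ol{T'\setminus E}}[U]-\Inf_{\ol{T'}}[U]\ge\frac{3\delta}4.
\]
By a Chernoff bound, the probability that fewer than $\delta m/2$ sampled supports meet $E$ is at most $e^{-\delta m/24}$. With probability at least $29/30$, this happens for none of the $\binom{k+d}d$ choices of $E$. Every $T$ with $|T|\le k$ is disjoint from one of them, so the second test then fails.
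\end{proof}

\begin{thebibliography}{ACR{\v S}Z10}

\bibitem[ABRW16]{ABRW16} A.~Ambainis, A.~Belovs, O.~Regev, and R.~de~Wolf. Efficient quantum algorithms for (gapped) group testing and junta testing. In \emph{SODA}, 2016. arXiv:1507.03126.

\bibitem[ACL11]{ACL11} A.~Ambainis, A.~M.~Childs, and Y.-K.~Liu. Quantum property testing for bounded-degree graphs. In \emph{RANDOM}, 2011.

\bibitem[ACR{\v S}Z10]{ACRSZ10} A.~Ambainis, A.~M.~Childs, B.~W.~Reichardt, R.~{\v S}palek, and S.~Zhang. Any AND-OR formula of size $N$ can be evaluated in time $N^{1/2+o(1)}$ on a quantum computer. \emph{SIAM Journal on Computing}, 39(6), 2010.

\bibitem[AS07]{AS07} A.~At\i c\i\ and R.~A.~Servedio. Quantum algorithms for learning and testing juntas. \emph{Quantum Information Processing}, 6(5), 2007.

\bibitem[BCELR19]{BCELR19} E.~Blais, C.~L.~Canonne, T.~Eden, A.~Levi, and D.~Ron. Tolerant junta testing and the connection to submodular optimization and function isomorphism. \emph{ACM Transactions on Computation Theory}, 2019. arXiv:1607.03938.

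\bibitem[BGY26]{BGY26} J.~Bao, M.~Gao, and P.~Yao. Optimal quantum junta testing. arXiv:2609.37926, 2026.

\bibitem[BJY24]{BJY24} A.~Belovs, S.~Jeffery, and D.~Yolcu. Taming quantum time complexity. \emph{Quantum}, 8, 2024.

\bibitem[BKT20]{BKT20} M.~Bun, R.~Kothari, and J.~Thaler. The polynomial method strikes back: Tight quantum query bounds via dual polynomials. \emph{Theory of Computing}, 16, 2020.

\bibitem[BLM13]{BLM13} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[BLS13]{BLS13} C.~Bordenave, M.~Lelarge, and J.~Salez. Matchings on infinite graphs. \emph{Probability Theory and Related Fields}, 2013. arXiv:1102.0712.

\bibitem[BLYYZ26]{BLYYZ26} Z.~Bao, Y.~Liu, P.~Yao, Z.~Ye, and J.~Zhang. Efficient non-adaptive quantum algorithms for tolerant junta testing. In \emph{SOSA}, 2026. arXiv:2508.17306.

\bibitem[BY23]{BY23} A.~Belovs and D.~Yolcu. One-way ticket to Las Vegas and the quantum adversary. arXiv:2301.02003, 2023.

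\bibitem[CLL24]{CLL24} Z.~Chen, L.~Li, and J.~Luo. Tolerant quantum junta testing. arXiv:2411.02244, 2024.

\bibitem[CNY23]{CNY23} T.~Chen, S.~Nadimpalli, and H.~Yuen. Testing and learning quantum juntas nearly optimally. In \emph{SODA}, 2023. arXiv:2207.05898.

\bibitem[FGG08]{FGG08} E.~Farhi, J.~Goldstone, and S.~Gutmann. A quantum algorithm for the Hamiltonian NAND tree. \emph{Theory of Computing}, 4, 2008.

\bibitem[GL25]{GL25} S.~Grewal and D.~Liang. Efficient learning of structured quantum circuits via Pauli dimensionality and sparsity. arXiv:2510.00168, 2025.

\bibitem[God81]{God81} C.~D.~Godsil. Matchings and walks in graphs. \emph{Journal of Graph Theory}, 5(3), 1981.

\bibitem[GR02]{GR02} O.~Goldreich and D.~Ron. Property testing in bounded degree graphs. \emph{Algorithmica}, 32(2), 2002.

\bibitem[GSLW19]{GSLW19} A.~Gily\'en, Y.~Su, G.~H.~Low, and N.~Wiebe. Quantum singular value transformation and beyond. In \emph{STOC}, 2019.

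\bibitem[HL72]{HL72} O.~J.~Heilmann and E.~H.~Lieb. Theory of monomer-dimer systems. \emph{Communications in Mathematical Physics}, 25, 1972.

\bibitem[HM21]{HM21} Y.~Hamoudi and F.~Magniez. Quantum time-space tradeoff for finding multiple collision pairs. In \emph{TQC}, 2021.

\bibitem[KMSS26]{KMSS26} C.~Kayal, F.~Magniez, S.~Sen, and D.~Szab\'o. Quantum query lower bounds from classical moment matching. arXiv:2611.05117, 2026.

\bibitem[LMR{\v S}S11]{LMRSS11} T.~Lee, R.~Mittal, B.~W.~Reichardt, R.~{\v S}palek, and M.~Szegedy. Quantum query complexity of state conversion. In \emph{FOCS}, 2011.

\bibitem[LZ14]{LZ14} M.~Lelarge and H.~Zhou. Sublinear-time algorithms for monomer-dimer systems on bounded degree graphs. \emph{Theoretical Computer Science}, 2014. arXiv:1208.3629.

\bibitem[MO10]{MO10} A.~Montanaro and T.~J.~Osborne. Quantum Boolean functions. \emph{Chicago Journal of Theoretical Computer Science}, 2010.

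\bibitem[PRR06]{PRR06} M.~Parnas, D.~Ron, and R.~Rubinfeld. Tolerant property testing and distance approximation. \emph{Journal of Computer and System Sciences}, 72(6), 2006.

\bibitem[TY26]{TY26} A.~Tal and W.~Yuan. Quantum advantage in tolerant junta testing. arXiv:2606.23194, 2026.

\bibitem[Wan11]{Wan11} G.~Wang. Property testing of unitary operators. \emph{Physical Review A}, 84, 2011. arXiv:1110.1133.

\bibitem[Zha19]{Zha19} M.~Zhandry. How to record quantum queries, and applications to quantum indifferentiability. In \emph{CRYPTO}, 2019.

\end{thebibliography}

\end{document}
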